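# The Price of Labels: Small-Sample Entropy Estimation via Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete entropy estimators assume that every sampled item arrives with a label. In applications such as semantic entropy for language models, labels must instead be inferred by comparing items in pairs. We determine how items and comparisons trade against each other. For every fixed $0<\alpha<1$, a sample of $n$ items with $n^{1+\alpha}$ comparisons is asymptotically worth exactly $\alpha n$ labeled samples. This exchange rate holds for every symmetric estimation problem with a bounded Lipschitz loss, and for entropy in the small-sample regime. A fixed comparison design attains it, and no adaptive design improves it. We also find the minimax error of entropy estimation, up to universal constants, for every alphabet size, sample size and comparison budget. In particular, accuracy $\varepsilon$ on $k$ labels takes $\Theta(k/\varepsilon^2)$ comparisons, and the optimal sample size $\Theta(k/\log k)$ at fixed accuracy takes $k^{1+\Omega(1)}$.

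## 1 Introduction

What is a sample worth before it has been sorted into classes? How much of the sorting must be done before we can reason about the classes it missed? These questions arise whenever a label is defined by a test of equivalence. Semantic entropy groups the responses of a large language model (LLM) by running an entailment model on pairs of them (Kuhn et al., 2023; Farquhar et al., 2024). An ecologist with specimens of undescribed species must likewise compare them with one another.

Small-sample estimators are designed to economize on items. The coverage adjustment of Chao & Shen (2003), the linear program of Valiant & Valiant (2017), and the SENECA estimator of McCabe & Huang (2026) all start from a fully sorted sample. Yet sorting is most expensive in the regime they target, because certifying that $n$ items are distinct takes $\binom n2$ comparisons. McCabe & Huang name both generation and classification as reasons why samples are small, and report about three days of processor time for clustering alone. The limits of small-sample estimation therefore depend on two budgets.

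**Our contributions.** We determine these limits when comparisons are exact.

1. We prove an **exact exchange rate between comparisons and samples** (Section 3). For polynomial budgets, $n$ items and $q$ comparisons matter, to first order, only through $n\log(q/n)$. In particular, **$n$ items with $n^{1+\alpha}$ comparisons are worth $\alpha n$ labeled samples**. One simulation argument covers all symmetric problems with bounded Lipschitz loss.
2. We find the **minimax error of entropy estimation for all parameter values**, up to universal constants (Section 4). The estimator uses two rounds of comparisons, and the lower bound allows arbitrary adaptivity.
3. We deduce **optimal budgets for semantic entropy and biodiversity estimation** in this model (Section 5).

## 2 Background

**The comparison model.** Let $\mathcal P_k$ be the set of distributions $P=(p_1,\dots,p_k)$. Each of $n$ items has a hidden label, drawn independently from $P$. A *comparison* reveals whether two items have the same label. An estimator makes at most $q$ comparisons, which it may choose adaptively and at random, and then returns a decision. Its *transcript* consists of its random bits and the answers it receives. Since all pairs can be compared when $q=n^2$, larger budgets add nothing.

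Logarithms are natural, and non-integer budgets are rounded down. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

**Stable losses.** Let $\|P-Q\|_\downarrow$ be the $\ell_1$ distance after sorting both vectors and padding with zeros. Call a loss $\ell(P,d)\in[0,1]$ *stable* if
$$|\ell(P,d)-\ell(Q,d)|\le\|P-Q\|_\downarrow\qquad\text{for all }P,Q\in\mathcal P_k\text{ and all decisions }d.$$
Write $R_\ell(k,n,q)$ for the minimax expected loss over $\mathcal P_k$, and $R^\circ_\ell(k,n)$ for its counterpart when labels are observed. The two agree when $q\ge\binom n2$. Indeed, giving the observed classes distinct random names produces a labeled sample from a random permutation of $P$.

**Entropy estimation from labels.** Let $\mathbb H(P)=\sum_up_u\log(1/p_u)$. Write $\mathcal E(k,n,q)$ and $\mathcal E^\circ(k,n)$ for the minimax root-mean-squared errors (RMSEs) of estimating it in the two models. Valiant & Valiant (2017) showed that fixed accuracy takes $\Theta(k/\log k)$ labeled samples. Jiao et al. (2015) and Wu & Yang (2016) found the minimax rate, and Han et al. (2015) treated the regime in which consistency is impossible. We use the following bound from Wu & Yang (2016, Theorem 1 and Proposition 2):
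$$\mathcal E^\circ(k,n)\gtrsim\min\Big(1,\frac{k}{n\log k}\Big)+\frac{\log k}{\sqrt n}.\tag{1}$$

**Missing mass.** The expected missing mass after $j$ draws is $M_j=\sum_up_u(1-p_u)^j$ (Good, 1953). Expanding the logarithm gives
$$\mathbb H(P)=\sum_{j\ge1}M_j/j,\tag{2}$$
an identity behind the estimators of Zhang (2012) and Chao et al. (2013).

**Estimation from comparisons.** Recovering the whole partition takes order $n\min(n,k)$ comparisons in the worst case (see Mazumdar & Saha, 2017). A cheaper idea is to hold one item and look for its recurrences. It appears in Montgomery-Smith & Schürmann (2014) and in the constant-space estimators of Acharya et al. (2019) and Aliakbarpour et al. (2022), the last of which uses $(k/\varepsilon^2)\,\mathrm{polylog}(1/\varepsilon)$ samples.

The closest trade-off known to us is between samples and memory in streaming (arXiv:2612.32352), where logarithmic memory gives sample complexity $\Theta(k/\log\log k)$ at fixed accuracy. Memory lower bounds do not apply here, since our estimators may store and revisit every item. Yu & Liu (2026) study a different obstacle, namely a weak pairwise judge with a fixed number of meanings.

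## 3 Trading comparisons for samples via "anchors"

Our design sets aside $A\approx q/n$ items, called *anchors*, and compares each with a common pool of almost $n$ others. An anchor whose label has probability $p$ finds approximately $\mathrm{Poi}(np)$ matches. The match counts are thus a blurred picture of the label probabilities. Undoing the blur down to probabilities of order $1/(nt)$ multiplies the noise by $e^{t/2}$, while averaging over anchors divides it by $\sqrt A$. This suggests a resolution of $1/(n\log(q/n))$.

For the converse, we hide the rare labels in about $n$ blocks of equal mass. An estimator learns about the inside of a block only when it compares two members of that block. We show that even an adaptive estimator does so for only about $q/n$ blocks. The two heuristics lead to the same constant. Auxiliary results are in Appendix A.

**Theorem 1.** *Fix $a,a'>0$ and $\alpha,\alpha'\in(0,1]$ with $a\alpha>a'\alpha'$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $k$, and all stable losses $\ell$,*
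$$R_\ell(k,an,n^{1+\alpha})\le R_\ell(k,a'n,n^{1+\alpha'})+n^{-c}.$$
*The estimator on the left can choose its comparisons non-adaptively.*

*Proof.* Take any estimator that uses $a'n$ items and $n^{1+\alpha'}$ comparisons, with worst-case risk $R$. Let $\theta=n^\delta$ be as in Appendix A.3.

By Lemma 5, a non-adaptive design with $an$ items and $n^{1+\alpha}$ comparisons produces $Q\in\mathcal P_k$ that is a *proxy* for $P$ with probability $1-O(\theta^{-1/4})$. Lemma 6 assigns to $Q$ a prior $\Pi_0$. We draw $P'\sim\Pi_0$, generate artificial items from $P'$, and return the decision of the given estimator on them. This step uses no real items or comparisons.

Suppose $Q$ is a proxy. By Lemma 6(ii), replacing $\Pi_0$ with a second prior $\Pi_1$ changes the law of the decision by $O(1/\theta)$ in total variation. By Lemma 6(i), a draw $P'\sim\Pi_1$ has expected distance $O(\theta^{-1/4})$ from $P$, and has at most $k$ labels with probability $1-O(\theta^{-1/4})$. By stability, our risk at $P$ is at most $R+O(\theta^{-1/4})$. Take $c=\delta/5$. ∎

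A labeled sample corresponds to the exponent $1$, so Theorem 1 can be applied in both directions.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and let $n\to\infty$.*

*(a) Uniformly over $k$ and over stable losses,*
$$R_\ell(k,n,n^{1+\alpha})-R^\circ_\ell(k,\alpha n)\to0.$$

*(b) If $n^{1-o(1)}\le k\le n^{O(1)}$, then*
$$\mathcal E(k,n,n^{1+\alpha})=(1+o(1))\,\mathcal E^\circ(k,\alpha n).$$

*Proof.* For small fixed $\eta>0$, two applications of Theorem 1 give
$$R^\circ_\ell\Big(k,\frac{\alpha n}{1-\eta}\Big)-n^{-c}\le R_\ell(k,n,n^{1+\alpha})\le R^\circ_\ell\big(k,(1-\eta)\alpha n\big)+n^{-c}.\tag{3}$$
By Lemma 7, both outer terms are within $4\eta+o(1)$ of $R_\ell^\circ(k,\alpha n)$. This proves (a).

For (b), put $\tilde{\mathbb H}(P)=-\sum_up_u\log\max\big(p_u,1/(kn)\big)$. This functional lies in $[0,\log k]$, is within $1/n$ of $\mathbb H$, and is $\log(kn)$-Lipschitz. Hence $(\tilde{\mathbb H}(P)-d)^2/(2\log^2(kn))$ is a stable loss for $d\in[0,\log k]$. It follows that (3) holds for $\mathcal E$ and $\mathcal E^\circ$, with a smaller $c$. By (1), $\mathcal E^\circ(k,\alpha n)\ge n^{-o(1)}$, so the additive errors in (3) and Lemma 7 are negligible. Apply Lemma 7 and let $\eta\to0$. ∎

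## 4 Minimax entropy estimation via screening

We now allow arbitrary budgets and accuracies. We estimate the series (2) one dyadic range at a time. Early terms need few comparisons per anchor, so they receive many anchors. Late terms concern only rare labels, so a short first round screens out anchors with common labels before the second round begins. The terms beyond the reach of the sample are extrapolated with a polynomial of degree about $\log(q/n)$.

**Theorem 3.** *For all integers $k,n\ge2$ and $1\le q\le n^2$,*
$$\mathcal E(k,n,q)\asymp\log\Big(1+\frac{k}{n\log(2+q/n)}\Big)+\log\Big(1+\sqrt{\frac kq}\Big)+\frac{\log k}{\sqrt n}.\tag{4}$$
*The upper bound is attained with two rounds of comparisons.*

*Proof.* Lemma 10 gives the upper bound. Since $\mathcal E\ge\mathcal E^\circ$, the third term is a lower bound by (1). Lemma 11 gives the second term, and Lemma 13 gives the first. ∎

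## 5 Applications

### 5.1 Semantic entropy

Let the items be LLM responses with at most $k$ possible meanings, and let a comparison be an exact test of equivalence. Theorem 3 immediately identifies the feasible budgets.

**Corollary 1.** *Let $q\le n^2$, and let $\varepsilon$ be below a universal constant. Up to universal constant factors, RMSE $\varepsilon$ is attainable if and only if*
$$q\gtrsim\frac{k}{\varepsilon^2},\qquad n\gtrsim\frac{\log^2k}{\varepsilon^2},\qquad n\log(2+q/n)\gtrsim\frac k\varepsilon.$$

At a fixed small accuracy, and for large $k$, this gives the following.

| Comparisons | Responses necessary and sufficient |
|---|---|
| $o(k)$ | no number suffices |
| $Ck$, for a large constant $C$ | $\Theta(k)$ |
| $k\log k$ | $\Theta(k/\log\log k)$ |
| $k^{1+\alpha}$, $0<\alpha<1$ | $\Theta(k/(\alpha\log k))$ |

By contrast, fully clustering $k/\log k$ responses can take order $k^2/\log^2k$ comparisons.

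### 5.2 Biodiversity estimation

Several standard ecological targets give stable losses. One is the rank-abundance curve under the loss $\frac12\|P-\hat P\|_\downarrow$. Others, under absolute error, are the expected missing mass $M_j$ and the normalized species accumulation curve $j^{-1}\sum_u(1-(1-p_u)^j)$, at any horizon $j$.

By Theorem 2, a survey with $n$ specimens and $n^{3/2}$ comparisons has asymptotically the same minimax error for these targets as one with $n/2$ identified specimens. Spending that budget on all pairs of a subsample would cover only $O(n^{3/4})$ specimens.

## 6 Discussion

### 6.1 Conclusion

Optimal small-sample estimators gain a factor of $\log n$ over the plugin method. Our results locate the source of this factor: it is the logarithm of the number of items whose multiplicities can be counted. With $q$ comparisons it becomes $\log(q/n)$, and for polynomial budgets this is exact to first order.

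### 6.2 Limitations and future work

We assume exact comparisons. Persistent errors by the judge call for a separate analysis. Theorems 1 and 2 are asymptotic, and we make no running-time claim for the search in Lemma 5. Theorem 3 holds at every sample size, but its estimator uses $k$ and its constants are not optimized. We report no experiments.

Some stability assumption is necessary for the exchange rate. The uniform distributions on $B$ and $2B$ labels can be distinguished from $O(\sqrt B)$ labeled samples, but by Lemma 4 they require $\Omega(B)$ comparisons.

## A Auxiliary results

### A.1 Two facts about polynomials

Define
$$K_{i,j}(y)=\sum_r\binom ir\binom jr(-y)^r,\qquad \mathcal L_i(x)=\sum_r\binom ir\frac{(-x)^r}{r!}.$$
The Laguerre polynomials $\mathcal L_i$ are orthonormal for $e^{-x}dx$ on $[0,\infty)$ and satisfy $\mathcal L_j'=-\sum_{i<j}\mathcal L_i$ (Szegő, 1975, Chapter 5). The following bounds are classical.

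**Lemma 1.** *For $x,y\ge0$, we have $|K_{i,j}(y)|\le(1+y)^{(i+j)/2}$ and $|\mathcal L_i(x)|\le e^{x/2}$.*

*Proof.* The number $K_{i,j}(y)$ is the coefficient of $u^iv^j$ in $(u+\sqrt y\,v)^i(v-\sqrt y\,u)^j$. This substitution is a rotation scaled by $\sqrt{1+y}$. Rotations act unitarily on $L^2$ of the unit sphere in $\mathbb C^2$, where distinct monomials are orthogonal. A diagonal entry of a unitary matrix has modulus at most one, which gives the first bound. For the second, put $y=x/j$ and let $j\to\infty$. ∎

Write $\mathrm{poi}(\lambda,r)=e^{-\lambda}\lambda^r/r!$. Polyanskiy & Wu (2021) use a diagonalization of the following kind for empirical Bayes lower bounds.

**Lemma 2.** *Let $b>0$ and $s=b/(1+b)$. If a signed measure $\nu$ on $[0,\infty)$ satisfies $\int e^{x/2}d|\nu|<\infty$, then*
$$\sum_{r\ge0}\frac{\big(\int\mathrm{poi}(bx,r)\,d\nu\big)^2}{\int\mathrm{poi}(bx,r)e^{-x}dx}=\sum_{j\ge0}s^j\Big(\int\mathcal L_j\,d\nu\Big)^2.$$

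*Proof.* The denominator is $(1-s)s^r$. The Hille–Hardy formula (Szegő, 1975, Theorem 5.1) states that
$$\sum_js^j\mathcal L_j(x)\mathcal L_j(y)=(1+b)e^{-b(x+y)}\sum_r\frac{(b(1+b)xy)^r}{(r!)^2}.$$
The right side equals $\sum_r\mathrm{poi}(bx,r)\,\mathrm{poi}(by,r)/((1-s)s^r)$. Integrate against $\nu\otimes\nu$. Lemma 1 justifies exchanging the sums and integrals. ∎

### A.2 Results limiting adaptive comparisons

Write $d_H^2(\pi,\pi')=1-\sum\sqrt{\pi\pi'}$. Recall that $d_H$ is a metric and that $d_H^2\le\mathrm{TV}\le\sqrt2\,d_H$.

Call two priors $\Pi_0,\Pi_1$ a *block pair* if the labels are divided into blocks $0,1,\dots,B$ with the following properties.

- The block masses are deterministic and common to both priors, and blocks $1,\dots,B$ have equal mass.
- The distribution within block $0$ is deterministic and common to both priors.
- Under each prior, the distributions within blocks $1,\dots,B$ are i.i.d.

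Let $\pi^i_j$ be the law, under $\Pi_i$, of the partition of $j$ items drawn from block $1$. Let $n'$ be the number of sampled items outside block $0$.

**Lemma 3.** *Let $L\ge2$, and suppose a block pair satisfies $d_H^2(\pi_j^0,\pi_j^1)\le\kappa$ for all $j\le L$. For every integer $J\ge1$, the two transcript laws of any estimator with $q$ comparisons satisfy*
$$\mathrm{TV}\le\frac{10q}{BJ}+\sqrt{8J\kappa}+\min(\beta_1,\beta_2),$$
*where*
$$\beta_1=\Pr(\text{some block }b\ge1\text{ has more than }L\text{ items}),\qquad\beta_2=4J2^{-L}+\Pr\big(12n'>B(L-1)\big).$$

*Proof.* The assignment of items to blocks has the same law under both priors.

If $J>B/4$, reveal this assignment and all the partitions. Then $\mathrm{TV}\le\sqrt{2B\kappa}+\beta_1$. When $12n'\le B(L-1)$, a given block has more than $L$ items with probability at most $\binom{n'}{L+1}B^{-L-1}\le2^{-L}$. Hence $\beta_1\le\beta_2$, and the claim follows.

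Now let $J\le B/4$, and fix the estimator's random bits. We answer its comparisons through a game that discloses extra information. To *open* a block is to announce its index, its members and their partition. Block $0$ is opened at the outset and is not counted below. A comparison involving an opened item is already determined. When two unopened items $x,y$ are compared, we act as follows.

1. If one of them has $\lceil B/4\rceil$ recorded edges, we open its block.
2. Otherwise, if they lie in the same block, we open that block.
3. Otherwise, we record the edge $xy$.

In each case the answer becomes determined. The game *halts* instead of opening a block if this would be the $J$th opening, or if the block has more than $L$ items.

*The probability of halting.* Given the history, the block indices of the unopened items are uniform among assignments that avoid the opened blocks and separate the ends of every recorded edge. Given also all the other indices, one such index is therefore uniform on at least
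$$B-(J-1)-\lceil B/4\rceil\ge B/2$$
values. Hence rule 2 applies with probability at most $2/B$ at each comparison. Rule 1 applies at most $8q/B$ times, since there are at most $q$ edges. By Markov's inequality, a $J$th opening is attempted with probability at most $10q/(BJ)$.

The probability of meeting an oversized block is at most $\beta_1$. To bound it by $\beta_2$, suppose $12n'\le B(L-1)$. At an attempted opening, condition on the history and on the indices of $x$ and $y$. An oversized block contains at least $L-1$ further items. By the preceding paragraph, this has probability at most
$$\binom{n'}{L-1}(2/B)^{L-1}\le2^{1-L}.$$
There are at most $J$ attempts, which gives the bound.

*The information in the game.* Condition on the entire block assignment. The game then consists of fewer than $J$ draws of a partition. Each draw is from $\pi^i_j$ for some $j\le L$ determined by the earlier draws. The Hellinger affinity between the two games is thus at least $(1-\kappa)^J$, where we may assume $\kappa\le1$. Their total variation distance is at most $\sqrt{2J\kappa}$.

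Couple the two games optimally. The transcripts agree whenever the games agree and do not halt. ∎

Opening a block gives away too much when items are plentiful. The next lemma discloses single items instead.

**Lemma 4.** *Let $P=\mathrm{Unif}[B]\otimes P^*$. The transcript of any estimator with $q$ comparisons, on any number of items, can be simulated from sequential draws from $P^*$, without other knowledge of $P^*$. The expected number of draws is at most $8q/B$.*

*Proof.* Generate the first coordinates of all labels, and call them block indices. To *expose* an item is to announce its index and draw its second coordinate from $P^*$.

When $x,y$ are compared, first expose either item if it has $\lfloor B/2\rfloor$ recorded edges. If both are now exposed, the answer is known. Otherwise, expose both if their indices agree, and record the edge $xy$ if they differ.

An item exposed by the first rule has taken part in more than $B/2$ comparisons, so there are at most $4q/B$ such items. Given the history and all other indices, an unexposed index is uniform on at least $B/2$ values. The second rule therefore exposes at most $4q/B$ items in expectation. ∎

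### A.3 Results supporting the exchange rate

In Lemmas 5 and 6, $n$ is large and constants may depend on $a,a',\alpha,\alpha'$, but never on $k$ or $P$. Choose $0<a_1<a$, $a_2>a'$ and $\tau$ with $a_2\alpha'<\tau<a_1\alpha$. Set
$$\delta=\frac1{25}\min\Big(\frac\alpha2-\frac{\tau}{2a_1},\ \frac\tau{a_2}-\alpha'\Big),\qquad\theta=n^\delta,$$
$$\Lambda=\theta^3,\qquad Z=n\theta^{-4},\qquad B=\lfloor n\theta^{-7}\rfloor,\qquad D=\lceil\tau\Lambda\log n\rceil.$$
We summarize the rare and common labels of $P$, respectively, by
$$F_j(P)=\sum_{u=1}^k\Big(\mathcal L_j(np_u/\Lambda)e^{-np_u/\Lambda}-1\Big),\qquad T_P(t)=\#\{u:np_u>t\}.$$
The derivative formula for $\mathcal L_j$ gives
$$\mathcal L_j(x)e^{-x}-1=-x\sum_{i\le j}\int_0^1\mathcal L_i(tx)e^{-tx}\,dt.\tag{5}$$
By Lemma 1, therefore, $|F_j(P)|\le(j+1)n/\Lambda$.

Call $Q\in\mathcal P_k$ a *proxy* for $P$ if
$$\sum_{j=0}^D|F_j(Q)-F_j(P)|\le\frac Z4,\qquad\int_\theta^\infty|T_Q-T_P|\,dt\le2n\theta^{-1/4}.\tag{6}$$

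**Lemma 5.** *With $an$ items and $n^{1+\alpha}$ non-adaptive comparisons, one can find a proxy for $P$ with probability $1-O(\theta^{-1/4})$.*

*Proof.* Take a pool of $\mathrm{Poi}(a_1n)$ items and $A=\lfloor c_0n^\alpha\rfloor$ further items as anchors, where $c_0=\min(1/a,(a-a_1)/3)$. Compare every anchor with the whole pool. Both budgets are respected unless the pool exceeds $(a+a_1)n/2$ items. That event has exponentially small probability, and we count it as a failure.

The label counts $N_u\sim\mathrm{Poi}(a_1np_u)$ in the pool are independent. If the anchors have labels $X_1,\dots,X_A$, we observe $N_{X_1},\dots,N_{X_A}$.

*Rare labels.* For $t\in[0,1]$, let $y_t=t/(a_1\Lambda-t)$. If $N\sim\mathrm{Poi}(a_1\lambda)$, then
$$\mathbb E\Big[(1+y_t)^{-N}\binom Nr y_t^r\Big]=e^{-t\lambda/\Lambda}\frac{(t\lambda/\Lambda)^r}{r!}.\tag{7}$$
Define
$$g_j(N)=-\frac1\Lambda\sum_{i\le j}\int_0^1(1+y_t)^{-N}K_{i,N}(y_t)\,dt,\qquad\hat F_j=\frac nA\sum_{v=1}^Ag_j(N_{X_v}).$$
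By (5) and (7), $\mathbb E\hat F_j=F_j(P)$. For $j\le D$, Lemma 1 gives
$$|g_j(N)|\le G\int_0^1(1+y_t)^{-N/2}dt,\qquad G=\frac{D+1}\Lambda\exp\Big(\frac{D}{2(a_1\Lambda-1)}\Big)\lesssim n^{\tau/(2a_1)}\log n.$$
Jensen's inequality and (7) with $r=0$ give $\mathbb Eg_j(N_u)^2\le G^2\Lambda/(np_u)$ when $p_u>0$. Conditioning on the pool, we obtain
$$\operatorname{Var}\hat F_j\le\frac{n^2G^2}A+n^2\sum_up_u^2\,\mathbb Eg_j(N_u)^2\le n^2G^2\Big(\frac1A+\frac\Lambda n\Big).$$
By the choice of $\delta$,
$$\mathbb E\sum_{j\le D}|\hat F_j-F_j(P)|\lesssim n\theta^{-25}\Lambda^{3/2}\log^2n\lesssim Z/\theta.$$

*Common labels.* Let $\psi_\lambda(t)=\mathbf 1\{t<\lambda\}/\lambda$, with $\psi_0=0$. Then $T_P(t)=n\,\mathbb E\psi_{np_{X_1}}(t)$, and
$$\int_\theta^\infty|\psi_\lambda-\psi_{\lambda'}|\,dt\le\frac{2|\lambda-\lambda'|}{\max(\lambda,\theta)}.$$
Put $\hat T=(n/A)\sum_v\psi_{N_{X_v}/a_1}$. Since $\mathbb E|N_u/a_1-np_u|\le\sqrt{np_u/a_1}$, replacing each $N_{X_v}/a_1$ by $np_{X_v}$ changes $\hat T$ by $O(n\theta^{-1/2})$ in expected $L^1(\theta,\infty)$ norm. The resulting average is unbiased, has standard deviation at most $n/(t\sqrt A)$ at $t$, and vanishes for $t\ge n$. Hence
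$$\mathbb E\int_\theta^\infty|\hat T-T_P|\,dt\lesssim n\theta^{-1/2}+\frac{n\log n}{\sqrt A}\lesssim n\theta^{-1/2}.$$

*Selection.* Return the first rational $Q\in\mathcal P_k$, in a fixed enumeration, that satisfies
$$\sum_{j\le D}|\hat F_j-F_j(Q)|<Z/8,\qquad\int_\theta^\infty|\hat T-T_Q|\,dt<n\theta^{-1/4}.$$
If there is none, return any $Q$. By Markov's inequality, $P$ satisfies both conditions with probability $1-O(\theta^{-1/4})$. By continuity, some rational $Q$ then does too, and (6) follows. ∎

The next proof compares Poissonized fingerprints, an idea that goes back to Valiant (2011).

**Lemma 6.** *To each $Q\in\mathcal P_k$ one can assign a prior $\Pi_0$ on finitely supported distributions with the following property. Whenever $Q$ is a proxy for $P$, there is a prior $\Pi_1$ such that:*

*(i) for $P'\sim\Pi_1$, both $\mathbb E\|P'-P\|_\downarrow$ and $\Pr(P'\text{ has more than }k\text{ labels})$ are $O(\theta^{-1/4})$;*

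*(ii) for every estimator with $a'n$ items and $n^{1+\alpha'}$ comparisons, the transcript laws under $\Pi_0$ and $\Pi_1$ are within $O(1/\theta)$ in total variation.*

*Proof.* For a signed measure $\nu$ on $[0,\infty)$, put $\|\nu\|=\int_0^\infty|\nu(t,\infty)|\,dt$. This is the supremum of $\int f\,d\nu$ over 1-Lipschitz $f$ with $f(0)=0$, so it is at most $\int\lambda\,d|\nu|$. For the difference of two finite multisets, it is their sorted $\ell_1$ distance. In particular, with $\mu_P=\sum_{u=1}^k\delta_{np_u}$,
$$n\|P-Q\|_\downarrow=\|\mu_P-\mu_Q\|=\int_0^\infty|T_P-T_Q|\,dt.$$

If $k\le n\theta^{-2}$, then (6) gives $\|P-Q\|_\downarrow\le2\theta^{-1/4}+\theta^{-1}$, and we let both priors be the point mass at $Q$. From now on, assume $k>n\theta^{-2}$.

*Step 1: two intensities.* Let $\chi(\lambda)=e^{-\lambda/\Lambda}$, and let $\gamma_b$ be the exponential law with mean $b$. Put $c_j=F_j(Q)-F_j(P)$ and
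$$\mu_0=\chi\mu_Q+Z\gamma_{2\Lambda},\qquad\mu_1=\chi\mu_P+Z\gamma_{2\Lambda}+\sum_{j\le D}c_j\mathcal L_j(\cdot/\Lambda)\gamma_\Lambda.$$
By Lemma 1, $|\mathcal L_j(\cdot/\Lambda)|\gamma_\Lambda\le2\gamma_{2\Lambda}$. By (6), the last sum is therefore at most $(Z/2)\gamma_{2\Lambda}$ in absolute value, and so $\mu_1\ge0$. Orthonormality gives
$$\int\mathcal L_j(\lambda/\Lambda)\,d(\mu_0-\mu_1)=c_j\mathbf 1\{j>D\}.\tag{8}$$
In particular, the two measures have the same total mass, which is at most $k+Z$. They also have the same first moment, which is at least $2Z\Lambda=2n/\theta$. Both satisfy $\int\lambda^2d\mu_i\lesssim n\Lambda$.

*Step 2: the common labels.* Let $\rho$ be the finite multiset of positive numbers defined by
$$\rho(t,\infty)=\big\lceil((1-\chi)\mu_Q)(t,\infty)\big\rceil.$$
It has at most $n/\Lambda+1$ elements. Since $\rho(t,\infty)\le T_Q(t)\le n/t$,
$$\|\rho-(1-\chi)\mu_Q\|\le\int_0^\infty\min\big(1,ne^{-t/\Lambda}/t\big)\,dt\lesssim\Lambda\log n.$$
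If $f$ is 1-Lipschitz and $f(0)=0$, then $|(f(1-\chi))'(t)|\le2\min(1,t/\Lambda)$. Splitting the integral at $\theta$ and using (6) gives
$$\|\rho-(1-\chi)\mu_P\|\lesssim\Lambda\log n+n\theta/\Lambda+n\theta^{-1/4}\lesssim n\theta^{-1/4}.\tag{9}$$

*Step 3: the priors.* Let $\sigma=\theta^{-1/2}$ and $W=(1-\sigma)B^{-1}\int\lambda\,d\mu_0$, so that $W\ge\theta^6$. To draw from $\Pi_i$, take independent Poisson processes $\xi_1,\dots,\xi_B$, each with intensity $(1-\sigma)\mu_i/B$. Rescale each so that its points sum to $W$. If a process has no positive point, replace it with the single point $W$. Append $\rho$ as block $0$, and divide all points by their total
$$\Omega=BW+\int\lambda\,d\rho=(1+o(1))n.$$
The two priors form a block pair, and $\Pi_0$ depends only on $Q$.

*Step 4: proof of (i).* Take $i=1$. The expected number of Poisson points is at most $(1-\sigma)(k+Z)$, and there are at most $B+n/\Lambda+1$ other points. Since $Z+B+n/\Lambda+1\lesssim k/\theta$, Chebyshev's inequality bounds the probability of more than $k$ labels by $O(1/(\sigma^2k))=O(\theta^3/n)$.

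Let $\xi=\sum_b\xi_b$. Since $\mu_1(t,\infty)\le(n/t)e^{-t/\Lambda}+2Ze^{-t/(2\Lambda)}$,
$$\mathbb E\|\xi-(1-\sigma)\mu_1\|\le\int_0^\infty\sqrt{\mu_1(t,\infty)}\,dt\lesssim\sqrt{n\Lambda}.$$
Also $\|(1-\sigma)\mu_1-\chi\mu_P\|\le\sigma n+3Z\Lambda$. Rescaling within blocks moves the points by an expected total of at most $(B\int\lambda^2d\mu_1)^{1/2}\lesssim n\theta^{-2}$. Together with (9), these bounds place the unnormalized multiset within expected distance $O(n\theta^{-1/4})$ of $\mu_P$. Rescaling it to have sum $n$ at most doubles this distance.

*Step 5: one block.* Give each point $\lambda$ of the unscaled process $\xi_1$ an independent $\mathrm{Poi}(a_2\lambda)$ number of occurrences. The *fingerprint* records, for each $r\ge1$, the number of points with $r$ occurrences. Its entries are independent Poisson variables with means
$$m_i(r)=\frac{1-\sigma}B\int\mathrm{poi}(a_2\lambda,r)\,d\mu_i.$$
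The squared Hellinger distance between the two fingerprint laws is at most $\frac12\sum_r(m_0(r)-m_1(r))^2/m_0(r)$. Put $s=a_2\Lambda/(1+a_2\Lambda)$. Using $\mu_0\ge(Z/2)\gamma_\Lambda$, Lemma 2, (8), and $|c_j|\le2(j+1)n/\Lambda$, we bound this by
$$\frac1{BZ}\sum_{j>D}s^jc_j^2\lesssim\frac{n^2\Lambda\log^2n}{BZ}\,s^D\lesssim\theta^{14}n^{-\tau/a_2}\log^2n.\tag{10}$$

Let $L=\lfloor(a'+a_2)W/2\rfloor$. The total number $N$ of occurrences is compound Poisson, with mean $a_2W$ and variance $O(n\Lambda/B)=O(\theta^{10})$. A compound Poisson variable with nonnegative jumps satisfies $\Pr(N\le\mathbb EN-x)\le\exp(-x^2/(2\operatorname{Var}N))$. Hence $\Pr(N<L)\le e^{-c\theta^2}$ for some $c>0$.

Given $\xi_1$ and $N$, the occurrences listed in random order are i.i.d. draws from the normalized block. For $j\le L\le N$, the partition of the first $j$ draws can be generated from the fingerprint alone. So $\pi_j^i$ is within total variation $e^{-c\theta^2}$ of the image of the fingerprint law under a map that does not depend on $i$. By (10) and the triangle inequality for $d_H$, the hypothesis of Lemma 3 holds with
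$$\kappa\lesssim\theta^{14}n^{-\tau/a_2}\log^2n.$$

*Step 6: proof of (ii).* The number of items in each block $b\ge1$ is binomial, with mean at most $a'nW/\Omega=(a'+o(1))W$. Chernoff's bound gives $\beta_1\le Be^{-c'\theta^6}$ for some $c'>0$. Apply Lemma 3 with $J=\lceil\theta n^{1+\alpha'}/B\rceil\lesssim\theta^8n^{\alpha'}$. The first term is at most $10/\theta$, and the choice of $\delta$ gives $J\kappa\lesssim\theta^{-3}\log^2n$. ∎

**Lemma 7.** *Fix $\eta\in(0,1/2)$. There is $c>0$ such that, for large $m$, all $k$, and all stable $\ell$,*
$$R_\ell^\circ(k,(1-\eta)m)\le R^\circ_\ell(k,m)+4\eta+e^{-cm},$$
$$\mathcal E^\circ(k,(1-\eta)m)\le\frac{\mathcal E^\circ(k,m)+2/\sqrt k}{1-2\eta}+e^{-cm}\log k.$$

*Proof.* Choose a label $u$ uniformly, and let $P'=(1-2\eta)P+2\eta\delta_u$. Except with exponentially small probability, $(1-\eta)m$ draws from $P$ suffice to simulate $m$ draws from $P'$. The first bound follows from $\|P'-P\|_\downarrow\le4\eta$.

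For the second, let $h_2$ be the binary entropy function. Then
$$\mathbb H(P')=(1-2\eta)\mathbb H(P)+h_2(2\eta)-e_u,$$
where $e_u$ is the conditional entropy of the mixture component given the label. The inequality $h_2(x)\le2\sqrt{x(1-x)}$ gives $0\le e_u\le2\sqrt{p_u}$, so $\mathbb Ee_u^2\le4/k$. Estimate $\mathbb H(P')$, subtract $h_2(2\eta)$, divide by $1-2\eta$, and clip to $[0,\log k]$. ∎

### A.4 Results supporting the upper bound in Theorem 3

**Lemma 8.** *Let $1\le t\le n/6$, $0\le t'\le t$ and $L\ge0$ be integers. Suppose $\zeta:\{0,1\}^{2t}\to[-\Gamma,\Gamma]$ vanishes whenever its first $\lceil t/4\rceil$ arguments contain more than $L$ ones. For integers $1\le A\le n/2$ and $A'\ge1$, the quantity*
$$\sum_up_u(1-p_u)^{t'}\,\mathbb E\,\zeta\big(\mathrm{Ber}(p_u)^{\otimes2t}\big)$$
*has an unbiased two-round estimator with at most $At'+2A't$ comparisons and variance*
$$\lesssim\Gamma^2(L+1)^3\min(1,k/t)\Big(\frac1A+\frac{\min(1,k/t')}{A'}\Big).$$
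*Here $k/0=\infty$.*

*Proof.* From half of the items, form $\Theta(n/t)$ disjoint groups, each with $t'$ screening items and $2t$ main items. Take $A$ anchors from the other half. Each anchor independently picks a uniformly random group, and *survives* if it matches none of that group's screening items.

Let $S$ be the number of survivors. Compare the first $\min(S,A')$ of them with the main items of their groups, and evaluate $\zeta$ on each sequence of answers. Return $S/A$ times the average value, or zero if $S=0$.

Condition on the labels in the groups. Let $\sigma$ be the survival probability, and let $m_1,m_2$ be the first two moments of $\zeta$ given survival. The conditional mean of the estimate is $\sigma m_1$, which proves unbiasedness. Its conditional variance is at most
$$\frac{\sigma m_1^2}A+\frac{m_2\,\mathbb E[S+S^2/A']}{A^2}\le\sigma m_2\Big(\frac3A+\frac\sigma{A'}\Big).$$
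We have $\sigma m_2\le v$, where $v$ is the conditional mean of $\zeta^2$ without screening. Since $v$ depends only on the main items, it is independent of $\sigma$. Also $\mathbb E\sigma=M_{t'}\le\min(1,k/t')$.

Put $s=\lceil t/4\rceil-1$ and $\phi(p)=\Pr(\mathrm{Bin}(s,p)\le L)$. Comparing the probabilities of $\mathrm{Bin}(s,p)$ at $i$ and $\mathrm{Bin}(s+r,p)$ at $i+r$ gives
$$p^r\phi(p)\le\big(4(L+r)/t\big)^r,\qquad r=1,2,3.\tag{11}$$
The case $r=1$ yields $\mathbb Ev\lesssim\Gamma^2(L+1)\min(1,k/t)$. This bounds the expected conditional variance.

Finally, $\sigma m_1$ is an average of independent contributions, one from each group. Changing one item of a group from label $u$ to label $u'$ changes that contribution by at most $2\Gamma(p_uI_u+p_{u'}I_{u'})$. Here $I_u$ indicates that $u$ occurs at most $L$ times among the first $\lceil t/4\rceil$ main items, excluding the changed item. The Efron–Stein inequality and (11) with $r=2,3$ give
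$$\operatorname{Var}(\sigma m_1)\lesssim\frac{t^2\Gamma^2}n\sum_up_u^3\phi(p_u)\lesssim\frac{\Gamma^2(L+1)^3\min(1,k/t)}n.$$
Since $1/n\le1/A$, the result follows. ∎

Extrapolation by polynomials follows Jiao et al. (2015) and Wu & Yang (2016). We need a version that is compatible with screening.

**Lemma 9.** *Let $2\le L\le s\le m-1$. There is a function $g$ with $|g|\le2^L$ and $g(i)=0$ for $i\ge L$ such that, for all $P\in\mathcal P_k$,*
$$\Big|\sum_{j\ge m}\frac{M_j}j-\sum_up_u(1-p_u)^{m-1-s}\,\mathbb Eg(\mathrm{Bin}(s,p_u))\Big|\le2\log\Big(1+\frac{4k}{sL}\Big).$$

*Proof.* Labels of probability $0$ or $1$ contribute nothing. For $0<p<1$ and $y=p/(1-p)$, summing a geometric series gives
$$\sum_{j\ge m}\frac{(1-p)^j}j=(1-p)^{m-1}\int_0^1\frac{(1-z)^{m-1}}{y+z}\,dz.\tag{12}$$
Write $K=K_{L,s}$ and $b_j=\binom Lj\binom sj$. For $i<L$, define
$$g(i)=\frac{(-1)^i}{\binom si}\int_0^1(1-z)^{m-1}\frac{\sum_{j>i}b_jz^{j-1-i}}{K(-z)}\,dz.$$
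Since $b_j\le b_{i+1}b_{j-i-1}$, the fraction in the integrand is at most $b_{i+1}$. Thus $|g(i)|\le\binom L{i+1}\le2^L$.

We have $\mathbb Eg(\mathrm{Bin}(s,p))=(1-p)^s\sum_ig(i)\binom siy^i$. Hence $(1-p)^{m-1-s}\mathbb Eg(\mathrm{Bin}(s,p))$ equals the right side of (12) with the factor $1-K(y)/K(-z)$ inserted in the integral.

Lemma 1 gives $(1-p)^s|K(y)|\le1$. The first three terms of $K(-z)$ give $K(-z)\ge(1+z/z_0)^2$, where $z_0=4/(sL)$. The error at $p$ is therefore at most
$$\int_0^\infty\frac{dz}{(p+z)(1+z/z_0)^2}\le\log\Big(1+\frac{z_0}p\Big)+\frac{z_0}{2(p+z_0)}\le2\log\Big(1+\frac{z_0}p\Big).$$
Average with weights $p_u$ and apply Jensen's inequality. ∎

**Lemma 10.** *A two-round estimator attains the right side of (4), up to a universal constant.*

*Proof.* If $\min(n,q)$ is below a constant, the right side of (4) is $\gtrsim\log k$, and we return zero. Otherwise, let $m$ be the largest power of two not exceeding $\min(n,q)/50$. Put
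$$k_*=\min(k,m),\qquad L=2+\big\lfloor\tfrac14\log(q/m)\big\rfloor.$$
Since $q\le n^2$, we have $q/m\lesssim m$, so we may assume $L\le m/4$.

Apply Lemma 8 at the scales $t=1,2,4,\dots,m$, reusing the items. Let $w_t=\min(t/k_*,k_*/t)^{1/4}$ for $t<m$, and let $w_m=1$. At scale $t$, take
$$t'=\begin{cases}0,&t\le k,\\ \lfloor\sqrt{kt}/2\rfloor,&t>k,\end{cases}\qquad A=\min\Big(\Big\lfloor\frac n2\Big\rfloor,\Big\lceil\frac{qw_t}{50t'}\Big\rceil\Big),\qquad A'=\Big\lceil\frac{qw_t}{50t}\Big\rceil.$$
Since $\sum_tw_t<14$, the total cost is at most $\sum_t(3qw_t/50+3t)\le q$. With $x_t=\min(1,k/t)$, the variance at scale $t$ is
$$\lesssim\Gamma^2(L_t+1)^3\Big(\frac{x_t}n+\frac{x_t^{3/2}\,t}{qw_t}\Big),\tag{13}$$
where $\Gamma$ and $L_t$ are the parameters of the function $\zeta$ used there.

*Scales $t<m$.* Use
$$\zeta=\sum_{t\le j<2t}\frac1j\,\mathbf 1\{\text{the first }j-t'\text{ arguments are zero}\},$$
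for which $\Gamma=1$ and $L_t=0$. These scales estimate $\sum_{j<m}M_j/j$ without bias. The second term in (13) equals $(k_*/q)(t/k_*)^{3/4}$ for $t\le k_*$, and $(k_*/q)(k_*/t)^{1/4}$ for $t>k_*$. The standard deviations therefore sum to
$$O\big(\log k/\sqrt n+\sqrt{k_*/q}\big).$$

*Scale $t=m$.* Put $s=m-1-t'\ge m/4$. Let $\zeta$ apply the function $g$ of Lemma 9 to the number of ones among its first $s$ arguments. The bias for $\sum_{j\ge m}M_j/j$ is $O(\log(1+k/(mL)))$. Here $\Gamma^2(L+1)^3=4^L(L+1)^3\lesssim\sqrt{q/m}/L$. Since $q/m\lesssim n$ and $x_mm=k_*$, the variance (13) is
$$\lesssim\frac{x_m}L\Big(\frac1{\sqrt n}+\sqrt{\frac{k_*}q}\Big)\lesssim\frac{x_m^2}{L^2}+\frac1n+\frac{k_*}q.$$
Also $x_m/L\lesssim\log(1+k/(mL))$.

By (2), the sum of all the estimates has RMSE
$$\lesssim\log\Big(1+\frac k{mL}\Big)+\sqrt{\frac{k_*}q}+\frac{\log k}{\sqrt n}.$$
The middle term is $\lesssim\log(1+\sqrt{k/q})$, because $k_*\le\min(k,q)$. If $q\ge n$, then $mL\asymp n\log(2+q/n)$. If $q<n$, then $m\asymp q$, and the first term is also $\lesssim\log(1+\sqrt{k/q})$. ∎

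### A.5 Results supporting the lower bound in Theorem 3

We use the usual two-prior argument. Suppose two priors on $\mathcal P_k$ give transcript laws within total variation $1/2$, and their mean entropies differ by $\Delta$. If under each prior the entropy is within $\Delta/4$ of its mean with probability at least $0.9$, then thresholding an estimate shows that $\mathcal E\gtrsim\Delta$.

**Lemma 11.** $\mathcal E(k,n,q)\gtrsim\log(1+\sqrt{k/q})$.

*Proof.* Suppose $q\ge k/64$. In Lemma 4, take $B=\lfloor k/2\rfloor$, and let $P^*$ be either $\mathrm{Ber}(1/4)$ or $\mathrm{Ber}(1/4+\epsilon)$, where $\epsilon=c\sqrt{k/q}$. By the chain rule, the relative entropy between the transcripts is $O(q\epsilon^2/B)=O(c^2)$. For a small constant $c$, Pinsker's inequality makes their total variation distance at most $1/2$. The entropies differ by $\gtrsim\epsilon$.

Suppose $q<k/64$. Take $B=32q$, and let $P^*$ be either a point mass or uniform on $\lfloor k/B\rfloor$ labels. With probability at least $3/4$, the simulation requests no draw, so the transcripts are within $1/4$. The entropies differ by $\log\lfloor k/(32q)\rfloor\gtrsim\log(1+\sqrt{k/q})$. ∎

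The remaining bound uses priors with matching moments, as in Wu & Yang (2016). We give an explicit pair.

**Lemma 12.** *Let $L\ge2$ be even and $0<\eta\le1/(4L^2)$. There are random variables $V_0,V_1\in[0,1]$ with equal moments up to order $L$ such that*
$$\mathbb EV_0\le12\eta,\qquad\mathbb Eh_2(V_1)-\mathbb Eh_2(V_0)\ge\frac\eta{144}\log\Big(1+\frac1{\eta L^2}\Big).$$

*Proof.* Let
$$\Psi(x)=(1-2L^2x)\prod_{j=1}^L\Big(1-\frac{L^2x}{j^2}\Big),\qquad\omega(x)=x(x-\eta)\Psi(x).$$
Let $\nu$ place mass $1/\omega'(x)$ at each root $x$ of $\omega$. Partial fractions give $\int(z-x)^{-1}d\nu=1/\omega(z)$. Expanding at infinity shows that $\nu$ annihilates all polynomials of degree at most $L+1$.

We first bound $\nu$. Its mass at $0$ is $-1/\eta$. The inequality $\prod(1-z_j)\ge1-\sum z_j$ shows that $x/|\omega'(x)|$ is at most $4$ at $x=\eta$, and at most $12$ at $x=1/(2L^2)$. At $x=j^2/L^2$,
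$$x|\Psi'(x)|=(2j^2-1)\frac{(L-j)!\,(L+j)!}{2(L!)^2}\ge\frac{j^2}2,$$
so $x/|\omega'(x)|\le4/j^2$. Thus $\int x\,d|\nu|\le23$. Every positive root is at least $\eta$, so the positive and negative parts of $\nu$ have a common mass between $1/\eta$ and $12/\eta$. Normalize them to obtain the laws of $V_1$ and $V_0$, respectively. Their moments match, and their mean is at most $12\eta$.

Apply the identity $x\log(1/x)=\int_0^\infty\big(\frac x{x+z}-\frac x{1+z}\big)dz$ to both terms of $h_2$. This gives
$$\int h_2\,d\nu=\int_0^\infty\frac{dz}{(z+\eta)\Psi(-z)}-\int_0^\infty\frac{z\,dz}{\omega(1+z)}.$$
Since $L$ is even, $\omega(1+z)<0$ for $z>0$. For $0\le z\le L^{-2}$, we have $\Psi(-z)\le3\prod_j(1+j^{-2})<12$. Hence $\int h_2\,d\nu\ge\frac1{12}\log(1+1/(\eta L^2))$. Divide by the common mass. ∎

**Lemma 13.** *For $q\le n^2$, we have $\mathcal E(k,n,q)\gtrsim\log\big(1+\frac k{n\log(2+q/n)}\big)$.*

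*Proof.* If $n$ is below a constant or $k\le\sqrt n$, the claim follows from (1). If $k<n$ and $q<n^2/k$, then $k/n\le\min(1,\sqrt{k/q})$, and it follows from Lemma 11. We exclude these cases.

Let $L$ be the smallest even integer that is at least $C\log(2+q/\min(n,k))$, where $C$ is a large universal constant. If $k<n$, then $q/k\le(q/n)^2$ in the remaining case. Thus always $L\lesssim\log(2+q/n)\lesssim\log n$. Put
$$B=\min\big(\lfloor k/4\rfloor,\lfloor n/L\rfloor\big),\qquad r=\Big\lfloor\frac k{2B}\Big\rfloor,\qquad w=\frac{BL}{2400n},\qquad\eta=\frac1{24\max(r,L^2)}.$$

*The priors.* Block $0$ is a single label of mass $1-w$. Each of the other $B$ blocks has mass $w/B$. Under $\Pi_i$, its conditional distribution is
$$P_b=\Big(U_1,\ (1-U_1)U_2,\ \dots,\ U_r\prod_{j<r}(1-U_j),\ \prod_{j\le r}(1-U_j)\Big),$$
where the $U_j$ are independent copies of $V_i$ from Lemma 12, drawn afresh for each block. There are $1+B(r+1)\le k$ labels.

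*Indistinguishability.* The probability of any sequence of at most $L$ labels from $P_b$ is a polynomial of degree at most $L$ in each $U_j$. So Lemma 3 applies with $\kappa=0$.

Take $J=\lceil1000q/B\rceil$. Since $q/B\le8Lq/\min(n,k)\le8Le^{L/C}$, we have $4J2^{-L}\le0.01$ for large $C$. By Markov's inequality, $n'\le BL/24$ with probability at least $0.99$, and then $12n'\le B(L-1)$. The transcript laws are therefore within $0.03$.

*Separation.* The chain rule for entropy gives
$$\mathbb E\,\mathbb H(P_b)=\mathbb Eh_2(V_i)\sum_{j=0}^{r-1}(1-\mathbb EV_0)^j.$$
The sum is at least $r/2$, because $r\,\mathbb EV_0\le1/2$. Moreover,
$$\mathbb H(P)=h_2(w)+w\log B+\frac wB\sum_b\mathbb H(P_b).$$
By Lemma 12, the two mean entropies differ by
$$\Delta\gtrsim wr\eta\log\Big(1+\frac1{\eta L^2}\Big)\gtrsim w\log\Big(1+\frac r{L^2}\Big)\gtrsim\log\Big(1+\frac k{nL}\Big).$$
For the last step, if $B=\lfloor n/L\rfloor$, then $w\asymp1$ and $r\asymp kL/n$. If $B=\lfloor k/4\rfloor$, then $w\asymp kL/n$ and $r\asymp1$.

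*Concentration.* Under either prior, the standard deviation of $\mathbb H(P)$ is at most
$$\frac{w\log(1+r)}{\sqrt B}\le\frac{L^2}{\sqrt B}\,w\log\Big(1+\frac r{L^2}\Big).$$
Since $B\gtrsim\sqrt n$ and $L\lesssim\log n$, this is at most $\Delta/20$ for large $n$. Chebyshev's inequality and the two-prior argument give $\mathcal E\gtrsim\Delta$. The claim follows from $L\lesssim\log(2+q/n)$. ∎
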